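# A Maximal Knuth–Bendix Order for Optimistic Lambda-Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The λKBO of Bentkamp, Blanchette, and Hetzenberger is designed to approximate the relation "greater in every ground instance." We show that this relation itself, with instances ranging over all extensions of a finite signature, is decidable on a class of *tame* terms. The class includes the polymorphic higher-order patterns and the second-order terms in which no variable occurs in its own arguments. For suitable signatures, the problem is coNP-complete on monomorphic tame terms, and it becomes undecidable if either condition defining tameness is dropped or if λKBO is replaced by λLPO. Our ground order differs from the original, which is not well founded, only in how it compares parameters.

## 1. Introduction

Optimistic λ-superposition [2] is a saturation calculus for higher-order logic. Its completeness proof relies on a well-order on ground terms, but a prover manipulates terms with variables. It may treat $t$ as greater than $s$ only if $t\theta$ is greater than $s\theta$ for every grounding substitution $\theta$. Each such comparison that it misses can cost inferences or block a simplification.

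Bentkamp, Blanchette, and Hetzenberger [1] designed two orders for this calculus, λKBO and λLPO. Their central theorems state that a nonground comparison implies the ground comparison of all instances. They observe that the converse fails for λKBO. For example, with all weights equal to 1, it cannot orient

$$y\,x + y\,x \;\approx\; y\,(\mathsf{suc}\,x),$$

although the left-hand side is heavier in every instance.

In this work, we obtain an equivalence for a large class of terms. We give comparison rules that succeed on two *tame* terms if and only if the first is greater in every ground instance over every extension of the signature (Theorem 5.7). Roughly, a term is tame if each variable is second-order or is applied only to bound variables, and no variable occurs in its own arguments. Polymorphism, parameters, argument coefficients, and ordinal weights are all supported. The rules also yield a decidable order on all terms that has the properties sought in [1] and is exact on tame terms (Theorem 5.8).

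Quantifying over extensions, as Nieuwenhuis and Rubio do [13], accounts for symbols introduced during a proof search. With finite weights, one fixed extension suffices (Remark 5.9).

We follow the three levels of [1]. The ground level (Sect. 3) needs a repair, because the original ground orders admit an infinite descending chain. The monomorphic level (Sect. 4) contains the main argument, and the polymorphic level (Sect. 5) adds type variables. Examples (Sect. 6) show comparisons that the original λKBO misses and two that it makes incorrectly. Finally, we prove that neither tameness condition can be dropped and that λLPO admits no analogous decision procedure (Sect. 7).

The closest earlier results are first-order. Korovin and Voronkov solve a single KBO inequality in polynomial time [8] and show that general KBO constraint solving is NP-complete [9]. Kapur and Sivakumar study maximal extensions of path orders [7]. General constraint solving is impossible in our setting, since unification of tame terms is undecidable (Sect. 7.2). We take weight polynomials from Becker et al. [3] and from [1]. The idea of remembering why weights tie during the lexicographic comparison goes back to the first-order case [8], and our case split on projections is reminiscent of Huet's unification procedure [6].

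## 2. Preliminaries

### 2.1. Terms

We use the polymorphic higher-order terms of [1] over a finite signature. The type constructors include $o$ and $\to$. A type is *steady* if it is neither a function type nor a type variable. Preterms are kept in η-long β-normal form, with De Bruijn indices for bound variables, although we write named binders when they are clearer.

Types and preterms have a *head* and a list of *children*:

| Form | Head | Children |
|---|---|---|
| type $\kappa(\bar\tau)$ | $\kappa$ | $\bar\tau$ |
| applied symbol $\mathsf f\langle\bar\tau\rangle(\bar u)\,\bar t$ | $\mathsf f$ | $\bar\tau,\bar u,\bar t$ |
| applied index $m\langle\tau\rangle\,\bar t$ | $m$ | $\tau,\bar t$ |
| abstraction $\lambda\langle\tau\rangle\,t$ | $\lambda$ | $\tau,t$ |
| applied variable $y\,\bar t$ | $y$ | $\bar t$ |

The head and the type children determine the number of children. Hence two distinct objects with the same head have a first position at which their children differ.

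A *term* is a preterm without leaking indices. The *parameters* $\bar u$ must be terms, and so must the values of a substitution. In particular, a variable bound outside a parameter never occurs inside it.

A context is *orange* if its hole is reached only through arguments of symbols, arguments of indices, and bodies of abstractions. When a preterm is put into a context, its leaking indices are shifted past the context's binders. Unless they are called orange, subterms and occurrences include those inside parameters.

### 2.2. Weights and Orders

Let $\mathbf O$ be the ordinals below $\epsilon_0$, with natural (Hessenberg) sum and product. They generate an ordered commutative ring $\mathbf R$. Its elements are finite sums $\sum_i z_i\omega^{\gamma_i}$ with $z_i\in\mathbb Z$, and their sign is that of the leading coefficient. The least positive element is 1, and $\mathbf O$ is cofinal in $\mathbf R$. A reader interested only in finite weights can think of $\mathbb N$ and $\mathbb Z$.

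We fix total precedences on type constructors and on symbols. We also fix positive ordinals $w(\kappa)$, $w(\mathsf f)$, $w_\lambda$, $w_{\mathsf{db}}$ (the weights) and $k(\mathsf f,i)$ (the argument coefficients). Following [1], we assume:

- $w(\top)=w(\bot)=1$, and $\top<\bot$ are the two least symbols;
- $k(\mathsf f,i)=1$ if $i$ exceeds the number of curried arguments in the declared type of $\mathsf f$.

**Definition 2.1.** An *extension* adds finitely many type constructors and symbols. Their weights, coefficients, and places in the precedences are arbitrary, subject to the two assumptions above.

**Definition 2.2.** A variable is *second-order* if it has type $\tau_1\to\cdots\to\tau_n\to\upsilon$, where $n\ge0$ and $\tau_1,\dots,\tau_n,\upsilon$ are steady. A preterm is *light* if it is the η-long form of an index, or of some $\mathsf f\langle\bar\tau\rangle(\bar u)$ where $w(\mathsf f)=w_{\mathsf{db}}$ and all coefficients of $\mathsf f$ are 1. A term is *tame* if both conditions are met:

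- **(T1)** Every argument of a variable that is not second-order is light. If that variable occurrence lies inside a parameter, the argument is an η-expanded index.
- **(T2)** No variable occurs in its own arguments.

In particular, all higher-order patterns [12] are tame.

We use the standard properties of the first-order transfinite KBO [10]. Given a ranked signature with a well-ordered precedence and positive ordinal weights and coefficients, it well-orders the ground terms and is compatible with contexts. The signature may be infinite: terms of a given weight are ordered lexicographically by their head and a tuple of lighter terms, so well-foundedness follows by induction on the weight.

## 3. The Ground Level

The ground λKBO of [1] ignores parameters when computing weights, but it compares them recursively to break ties. This combination is not well founded.

**Example 3.1.** Let $\mathsf{diff}$ be the extensionality Skolem symbol, with $w(\mathsf{diff})\le w_{\mathsf{db}}$ as required in [1, Theorem 3.17]. Put

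$$d_0=\mathsf{diff}\langle o,o\rangle(\lambda\,0,\ \lambda\,0),\qquad d_{n+1}=\mathsf{diff}\langle o,o\rangle(\lambda\,d_n,\ \lambda\,d_n).$$

In the order of [1, Definition 3.2], we have $0\succ d_0$ and hence $\lambda\,0\succ\lambda\,d_0$. All $d_n$ have the same weight, so rule 4c of that definition gives $d_0\succ d_1$. By induction, $d_n\succ d_{n+1}$ for all $n$. The same chain descends in the ground λLPO when $\mathsf{diff}$ is below the watershed. Thus Theorems 3.11 and 3.23 of [1] fail as stated.

We repair λKBO by comparing parameters with a second KBO, in which parameters do have weight. A flag $e\in\{0,1\}$ distinguishes the two orders.

**Definition 3.2.** The weights of ground types and preterms are given by

$$
\begin{aligned}
W^e(\kappa(\bar\tau))&=w(\kappa)+\textstyle\sum_i W^e(\tau_i),\\
W^e(\mathsf f\langle\bar\tau\rangle(\bar u)\,\bar t)&=w(\mathsf f)+e\textstyle\sum_j W^1(u_j)+\sum_i k(\mathsf f,i)\,W^e(t_i),\\
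W^e(m\,\bar t)&=w_{\mathsf{db}}+\textstyle\sum_i W^e(t_i),\\
W^e(\lambda\,t)&=w_\lambda+W^e(t).
\end{aligned}
$$

Extend the precedence by placing the indices, in increasing order, above all symbols, and $\lambda$ above all indices. For two ground types or two ground preterms, $t\succ^e s$ holds if one of the following applies:

1. $W^e(t)>W^e(s)$.
2. The weights are equal and $t$ has the greater head.
3. The weights and heads are equal, and the first differing children satisfy $t_i\succ^{e'}s_i$.

Here and below, $e'=1$ if the children are parameters, and $e'=e$ otherwise. The *ground λKBO* is $\succ^0$.

On terms, $\succ^0$ agrees with the order of [1] unless the comparison reaches two different parameters.

**Theorem 3.3.** *Each $\succ^e$ well-orders the ground preterms, with $\top$ and $\bot$ as the two least elements. It is invariant under shifting and compatible with orange contexts, and every preterm is greater than its proper orange subterms. If $w(\mathsf{diff})\le w_{\mathsf{db}}$ and all coefficients of $\mathsf{diff}$ are 1, then $u\succ^0u\ \mathsf{diff}\langle\tau,\upsilon\rangle(s,t)$ for all ground terms $s,t,u:\tau\to\upsilon$.*

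*Proof.* Ground types are well ordered by a first-order KBO. Define the *label* of a preterm as its head together with its type children and, if $e=0$, its parameters. Order labels lexicographically, using $\succ^1$ for parameters. Then $\succ^e$ is the first-order KBO whose function symbols are the labels and whose arguments are the remaining children.

For $e=1$, the labels are well ordered because the types are, so $\succ^1$ is a well-order. It follows that the labels for $e=0$ are well ordered, so $\succ^0$ is a well-order as well.

Shifting preserves weights. At corresponding positions, it acts on indices by the same strictly increasing map. It therefore preserves comparisons, and compatibility with orange contexts follows from the first-order property. Proper orange subterms have smaller weight, and the claim about $\top$ and $\bot$ is immediate.

Finally, let $u=\lambda\,u'$. Applying $u$ to $\mathsf{diff}(s,t)$ replaces some index heads of $u'$ by $\mathsf{diff}(s,t)$. The result weighs at most $W^0(u')<W^0(u)$. ∎

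**Definition 3.4.** The *maximal λKBO* consists of two relations on terms. We write $t\succ_*s$ if $t\theta\succ^0s\theta$ for every grounding substitution $\theta$ over every extension. We write $t\succsim_*s$ if $t\theta\succeq^0s\theta$ for all such $\theta$.

**Theorem 3.5.** *The pair $({\succ},{\succsim})=({\succ_*},{\succsim_*})$ has the following properties.*

1. *On ground terms, it coincides with $({\succ^0},{\succeq^0})$.*
2. *Both relations are stable under grounding substitutions over all extensions.*
3. *The relation $\succsim$ is a preorder containing $\succ$. If $u\succsim t\succsim s$ and one of the steps is strict, then $u\succ s$.*
4. *Suppose $t\succ s$ and all variables of $t\theta$ and $s\theta$ are nonfunctional term variables. Then each variable occurring outside parameters in $s\theta$ also occurs outside parameters in $t\theta$.*

*Every pair with properties 1 and 2 is contained in it.*

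*Proof.* Only property 4 is not immediate. If $x$ violates it, instantiate $x$ by a new constant of weight $N$ and the other variables by new constants of weight 1. The weight of the instance of $t\theta$ does not depend on $N$, whereas that of $s\theta$ is at least $N$. For large $N$, this contradicts $t\succ_*s$. ∎

## 4. The Monomorphic Level

We now decide the maximal λKBO on tame terms without type variables. We divide the ground instances into finitely many scenarios, which record which arguments each variable uses and which indeterminates vanish. Within a scenario, a weight difference without negative coefficients is either always positive or identically zero. Ties can then be broken syntactically.

**Definition 4.1.** Each variable $y$ has indeterminates $\mathbf w_y$ and $\mathbf p_y$. A second-order variable also has one indeterminate $\mathbf k_{y,i}$ for each argument. Extend $W^e$ to nonground preterms by

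$$W^e(y\,\bar t)=1+\mathbf w_y+e\,\mathbf p_y+\textstyle\sum_i\mathbf k_{y,i}\,W^e(t_i).$$

Sums over the $\mathbf k_{y,i}$ are empty if $y$ is not second-order.

A grounding substitution $\theta$ induces an assignment $A_\theta$ with values in $\mathbf R$. Write $y\theta=\lambda\bar x.\,u$, where the *body* $u$ is not an abstraction. Let $A_\theta(\mathbf k_{y,i})$ be the sum, over the occurrences of $x_i$ in $u$, of the product of the argument coefficients above the occurrence. Let

$$A_\theta(\mathbf w_y)=W^0(u)-1-w_{\mathsf{db}}\textstyle\sum_iA_\theta(\mathbf k_{y,i}),\qquad A_\theta(\mathbf p_y)=W^1(u)-W^0(u).$$

**Lemma 4.2.** *Let $v$ be a subterm of a tame term, lying inside a parameter if $e=1$. Then $W^e(v)$ has degree at most 1 in each indeterminate, and its value under $A_\theta$ is $W^e(v\theta)$.*

*Proof.* Each monomial takes one indeterminate from each of several variable occurrences on a single branch. By (T2), these variables are distinct.

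The second claim is proved by induction on $v$. The only nontrivial case is $v=y\,\bar t$ with $y\theta=\lambda\bar x.\,u$.

If $y$ is second-order, then $v\theta$ is obtained by putting $t_i\theta$ at the occurrences of $x_i$. These lie outside parameters, and no further β-reduction occurs. Hence

$$W^e(v\theta)=W^e(u)+\textstyle\sum_iA_\theta(\mathbf k_{y,i})\,(W^e(t_i\theta)-w_{\mathsf{db}}),$$

as required.

Otherwise, by (T1), each head $x_i$ is replaced by a head with the same weight and coefficients, which has no parameters if $e=1$. Hence $W^e(v\theta)=W^e(u)$. ∎

**Definition 4.3.** A *scenario* for $t,s$ is a pair $(\mu,Z)$. The substitution $\mu$ maps each variable $y$ of $t,s$ to a well-typed term of one of the forms

$$\lambda\bar x.\,x_i,\qquad\lambda\bar x.\,\top,\qquad\lambda\bar x.\,\bot,\qquad\lambda\bar x.\,y'\,x_{i_1}\cdots x_{i_m}.$$

Here $\bar x$ binds all arguments of $y$, we have $m\ge0$ and $i_1<\cdots<i_m$, and $y'$ is a fresh variable reserved for $y$. The set $Z$ consists of some indeterminates $\mathbf p_{y'}$ and some indeterminates $\mathbf w_{y'}$, the latter only for second-order $y'$.

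A grounding substitution $\theta$ *fits* the scenario if, for each variable $y'$ of $t\mu,s\mu$ with $y'\theta=\lambda\bar x.\,u$:

1. every $x_i$ occurs in $u$;
2. $u$ is not $\top$, $\bot$, or any $x_i$;
3. $A_\theta$ is zero on the indeterminates of $y'$ that belong to $Z$ and positive on the others.

**Lemma 4.4.** *If $t,s$ are tame, so are $t\mu,s\mu$. Every pair of ground instances of $t,s$ under a common substitution has the form $(t\mu\theta,s\mu\theta)$, where $\theta$ fits some scenario $(\mu,Z)$.*

*Proof.* Applying $\mu$ only deletes nodes, inserts $\top$ or $\bot$, and renames variables injectively. If $y$ is second-order, so is $y'$. Thus tameness is preserved.

Given an instance of $y$, choose one of the first three forms if it applies. Otherwise, choose the fourth form, keep exactly the arguments that occur in the body, and give $y'$ the same body. Conditions 1 and 2 then hold, the values of the $\mathbf k_{y',i}$ are positive, and the value of $\mathbf p_{y'}$ is nonnegative.

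If $y'$ is second-order, its body is headed by a symbol, so the value of $\mathbf w_{y'}$ is nonnegative. Otherwise, some functional $x_i$ occurs applied in the body, so this value is positive. Let $Z$ be the set of indeterminates with value zero. ∎

**Definition 4.5.** Fix a scenario. For two types or two preterms $u,v$, let $D$ be the expanded polynomial $W^e(u)-W^e(v)$ with the indeterminates of $Z$ set to zero. The relation $u\rhd^ev$ holds if $u\ne v$ and one of these rules applies:

1. $D\ne0$ and $D$ has no negative coefficient.
2. $D=0$ and $u$ has the greater head.
3. $D=0$, the heads are equal and not variables, and the first differing children satisfy $u_i\rhd^{e'}v_i$.
4. $D=0$, $u=y\,\bar u$, $v=y\,\bar v$, and $u_i\rhd^ev_i$ for every $i$ with $u_i\ne v_i$.

In rule 2, a second-order variable counts as greater than $\top$ and $\bot$ and smaller than the indices and $\lambda$. No other comparison of heads involving a variable holds.

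**Lemma 4.6.** *Let $t,s$ be tame. If $t\mu\rhd^0s\mu$ and $\theta$ fits the scenario, then $t\mu\theta\succ^0s\mu\theta$.*

*Proof.* By induction on the derivation, we show that each comparison $u\rhd^ev$ in it gives $u\theta\succ^ev\theta$. The flag is 1 only inside parameters, so Lemma 4.2 applies throughout. In rules 2 to 4, the two instances have equal weight.

*Rule 1:* All indeterminates of $D$ have positive values, so $u\theta$ is heavier.

*Rule 2:* The instance of an applied second-order variable is headed by a symbol other than $\top$ and $\bot$. The comparison of heads is therefore preserved.

*Rule 3:* The earlier children have identical instances, and the induction hypothesis applies at position $i$.

*Rule 4:* We have $u_i\theta\succeq^ev_i\theta$ for all $i$, strictly for some $i$. Each argument is used by the body of $y\theta$. If $y$ is second-order, replace the copies of $v_i\theta$ by $u_i\theta$ one at a time, using compatibility with orange contexts.

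Otherwise, $u_i\theta$ and $v_i\theta$ are light and have the same type. They can differ only in the label directly below their leading λs, and then $u_i\theta$ has the greater label. Thus $u\theta$ arises from $v\theta$ by one or more replacements of a label by a greater label with the same arity, weight, and coefficients. Each replacement increases the preterm. ∎

The next lemma is the converse. It turns any failure of the rules into a counterexample, which need not fit the scenario.

**Lemma 4.7.** *Let $t,s$ be tame. If $t\mu\ne s\mu$ and $t\mu\rhd^0s\mu$ fails, then $s\mu\theta\succ^0t\mu\theta$ for some grounding substitution $\theta$ over an extension.*

*Proof.* Call $(u,v,e)$ *bad* if $u\ne v$ and $u\rhd^ev$ fails. If a bad triple has $D=0$ and equal heads, the failure of rule 3 or 4 gives a bad triple of corresponding children. Descend in this way from $(t\mu,s\mu,0)$ until reaching a bad triple $(t',s',e)$ whose polynomial $D'$ is nonzero or whose heads differ.

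Let $Y$ be the set of variables passed during the descent. For $y\in Y$, let $i_y$ be the argument position chosen. By (T2), no variable is passed twice, and no member of $Y$ occurs in $t'$ or $s'$.

We first choose an assignment $A$ with values in $\mathbf O$. If $D'=0$, let $A$ be zero everywhere. Otherwise, some monomial $M$ has a negative coefficient in $D'$. Give its indeterminates the value $N$ and all others the value 0. By the degree bound of Lemma 4.2, only divisors of $M$ survive, and $M$ has the highest degree among them. Thus $D'$ is negative under $A$ for sufficiently large $N$. In both cases, $A$ vanishes on $Z$.

Next, we define $\theta$, using a new symbol $\mathsf c_y$ for each variable $y$.

- For $y\notin Y$, let $y\theta=\lambda\bar x.\,\mathsf c_y(\bar p)\,x_{i_1}\cdots x_{i_m}$. The arguments are those with $A(\mathbf k_{y,i})>0$, and these values are their coefficients. The weight of $\mathsf c_y$ is $1+A(\mathbf w_y)$. The list $\bar p$ is empty if $A(\mathbf p_y)=0$, and otherwise consists of one new constant of weight $A(\mathbf p_y)$.
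- For $y\in Y$, let $y\theta=\lambda\bar x.\,\mathsf c_y\,x_{i_y}$, with weight and coefficient 1.

Place the new symbols immediately above $\bot$, with one exception: if $s'$ is headed by a variable $z$, make $\mathsf c_z$ the greatest symbol.

For variables outside $Y$, the assignment $A_\theta$ agrees with $A$. For $y\in Y$, the only nonzero value is that of $\mathbf k_{y,i_y}$ if $y$ is second-order, and that of $\mathbf w_y$ otherwise. Neither belongs to $Z$. Hence $A_\theta$ vanishes on $Z$, and each polynomial $D$ in the descent evaluates to the actual weight difference.

We claim that $s'\theta\succ^et'\theta$.

*Case 1: $D'\ne0$.* Then $s'\theta$ is heavier, by the choice of $A$.

*Case 2: $D'=0$.* The weights tie, the heads differ, and rule 2 fails. If neither head is a variable, $s'$ has the greater head. If both are variables, the placement of the new symbols proves the claim.

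Suppose exactly one head is a variable $y$. The polynomial on that side has constant coefficient 1, so the polynomial on the other side does too. Every child that contributes to a weight has constant coefficient at least 1. The other side therefore has no such child, and its polynomial is exactly 1. It follows that $\mathbf w_y\in Z$, so $y$ is second-order.

If $y$ heads $t'$, the failure of rule 2 shows that $s'$ is neither $\top$ nor $\bot$, so its head exceeds $\mathsf c_y$. If $y$ heads $s'$, it shows that $t'$ is headed by a symbol, which is smaller than $\mathsf c_y$. This proves the claim.

Finally, we retrace the descent. At a nonvariable head, the weights tie and the earlier children are identical, so the comparison passes to the parents. At a variable $y\in Y$, the two instances consist of $\mathsf c_y$ applied to the instances of the chosen children, so it passes to the parents again. ∎

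**Theorem 4.8.** *Let $t,s$ be monomorphic tame terms. Then $t\succ_*s$ if and only if $t\mu\rhd^0s\mu$ in every scenario. Moreover, $t\succsim_*s$ if and only if, in every scenario, $t\mu\rhd^0s\mu$ or $t\mu=s\mu$.*

*Proof.* Sufficiency follows from Lemmas 4.4 and 4.6. Necessity follows from Lemma 4.7 and, in the strict case, from the fact that $t\mu=s\mu$ yields equal ground instances. ∎

## 5. The Polymorphic Level

Type variables affect both the weights, through η-expansion, and the set of well-typed projections. We handle them by a further finite case split, which records enough about a type substitution to settle both issues.

**Definition 5.1.** A *frame* on a finite set of type variables declares each of them *steady*, *short*, or *long*. Short and long variables are *functional*. Relative to a frame, steady variables count as steady types, including in Definition 2.2. The frame also gives each functional variable $\alpha$ a steady *result* $r(\alpha)$ over its variables. The relation "$\beta$ occurs in $r(\alpha)$" must be acyclic.

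A ground type substitution $\sigma$ *respects* the frame if it maps steady variables to steady types and maps each functional $\alpha$ to a type

$$\tau_0\to\cdots\to\tau_n\to r(\alpha)\sigma,\tag{$*$}$$

where $n=0$ if $\alpha$ is short and $n\ge1$ if $\alpha$ is long.

When we apply a type substitution to terms, we keep distinct term variables distinct and η-expand the result.

**Lemma 5.2.** *Given $t,s$, one can compute a finite list of pairs $(\rho,F)$, where $\rho$ is a type substitution and $F$ is a frame covering the type variables of $t\rho,s\rho$, with the following property. On the type variables of $t,s$, every ground type substitution over an extension equals $\rho\sigma$ for some listed pair and some $\sigma$ respecting $F$. Moreover, $\sigma$ is injective on a set containing $o$, all results of $F$, and all subterms of the types of the term variables of $t\rho,s\rho$.*

*Proof.* Let $\sigma$ be a ground type substitution. For each type variable $\alpha$ of $t,s$ with $\alpha\sigma$ functional, add a fresh variable $\alpha'$, and let $\alpha'\sigma$ be the final, steady result type of $\alpha\sigma$. Let $T$ be the least subterm-closed set containing $o$, the old and new type variables, and the types of the term variables.

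Apply Robinson's unification algorithm to all pairs from $T$ that $\sigma$ identifies. It returns $\rho$ with $\sigma=\rho\sigma$. Each step replaces a variable by a member of the current image of $T$ that does not contain it, so this image stays subterm-closed. By construction, $\sigma$ is injective on $T\rho$.

Declare the variables of $T\rho$ steady, short, or long according to $\sigma$, and put $r(\alpha)=\alpha'\rho$. This type is steady because its image under $\sigma$ is. The frame is acyclic because $r(\alpha)\sigma$ is a proper subterm of $\alpha\sigma$.

The construction depends on $\sigma$ only through finitely many choices, each from a finite set. We enumerate these choices and discard those that do not yield a unifier and a frame. ∎

To extend the polynomials, let $q=w(\to)+1$. For ground types, define $h(\tau)=0$ if $\tau$ is steady, and $h(\tau\to\upsilon)=1+h(\tau)+h(\upsilon)$. A ground type $\tau$ consists of $h(\tau)$ arrows and $h(\tau)+1$ steady types, so

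$$a(\tau)=W^0(\tau)-1-q\,h(\tau)$$

is nonnegative.

**Definition 5.3.** Fix a frame. We introduce the following *type indeterminates*, together with their values under a substitution $\sigma$ that respects it.

- A steady $\alpha$ has $\mathbf a_\alpha$, with value $a(\alpha\sigma)$. We put $W^e(\alpha)=1+\mathbf a_\alpha$.
- A functional $\alpha$ has an *auxiliary variable* $\alpha^\circ$, which stands for $\tau_0$ in $(*)$. Its indeterminates $\mathbf h_{\alpha^\circ}$ and $\mathbf a_{\alpha^\circ}$ have values $h(\tau_0)$ and $a(\tau_0)$. We put $W^e(\alpha^\circ)=1+q\,\mathbf h_{\alpha^\circ}+\mathbf a_{\alpha^\circ}$.
- A long $\alpha$ also has $\mathbf n_\alpha$, $\mathbf h_\alpha$, and $\mathbf a_\alpha$, with values $n-1$, $\sum_{i\ge1}h(\tau_i)$, and $\sum_{i\ge1}a(\tau_i)$.

For long $\alpha$, let $N_\alpha=2+\mathbf n_\alpha$. For short $\alpha$, let $N_\alpha=1$ and read $\mathbf h_\alpha$ and $\mathbf a_\alpha$ as 0. In both cases, put

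$$H_\alpha=N_\alpha+\mathbf h_{\alpha^\circ}+\mathbf h_\alpha,\qquad W^e(\alpha)=W^e(r(\alpha))+qH_\alpha+\mathbf a_{\alpha^\circ}+\mathbf a_\alpha.$$

For a preterm whose type is a functional variable $\alpha$, add $w_\lambda N_\alpha$ to its weight equation if its head is a variable, and $(w_\lambda+w_{\mathsf{db}})H_\alpha$ otherwise.

Thus $N_\alpha$ evaluates to the number of arguments of $\alpha\sigma$, and $H_\alpha$ evaluates to $h(\alpha\sigma)$.

**Definition 5.4.** A *polymorphic scenario* consists of a pair $(\rho,F)$ from Lemma 5.2 and a scenario $(\mu,Z)$ for $t\rho,s\rho$. The set $Z$ may also contain any type indeterminates. A fitting substitution must respect $F$ and give the value zero to exactly those type indeterminates that belong to $Z$.

A term variable of type $\bar\tau\to\alpha$, with $\alpha$ functional, is *open-ended*. For such variables, we make three changes:

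1. The substitution $\mu$ must use the fourth form of Definition 4.3.
2. Condition 2 on fitting substitutions is dropped. In condition 1, we write $y'\theta=\lambda\bar x\,\bar z.\,u$, where $\bar z$ binds the arguments arising from $\alpha$, and only the $x_i$ must occur in $u$.
3. The indeterminate $\mathbf w_{y'}$ may belong to $Z$ if $y':\alpha$, or if $y':r(\alpha)\to\alpha$ and $w_{\mathsf{db}}=1$.

**Definition 5.5.** The relation $\rhd^e$ is defined as in Definition 4.5, with the following changes.

1. A steady or auxiliary type variable is its own head and is incomparable with other heads. A functional type variable $\alpha$ is viewed as having head $\to$ and first child $\alpha^\circ$.
2. When preterms of *different* types are compared, a preterm whose type is a functional variable $\alpha$ is viewed as having head $\lambda$ and first child $\alpha^\circ$.
3. Write $D=\sum_M M\,L_M$, where $M$ ranges over monomials in the $\mathbf w,\mathbf p,\mathbf k,\mathbf a$ indeterminates and $L_M$ is affine in the $\mathbf n,\mathbf h$ indeterminates. Rule 1 now requires that $D\ne0$ and that every $L_M$ be nonnegative at all natural values.

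If a view makes the heads of two distinct objects equal, their first children differ, because auxiliary variables occur nowhere else. No further children are needed.

With finite weights, the third change has no effect. In general, $c+\sum_jc_j\mathbf v_j$ is nonnegative at all natural values exactly when $c\ge0$ and every negative $c_j$ satisfies $n|c_j|<c$ for all $n\in\mathbb N$. This is decided by comparing leading exponents. It also shows that such a form, if nonzero, is positive at positive natural values.

**Lemma 5.6.** *Lemma 4.2 holds, also for types, for substitutions that respect the frame. Lemmas 4.4, 4.6, and 4.7 hold for polymorphic scenarios, with $\rho\mu$ in place of $\mu$.*

*Proof.* We give the additions to each proof.

*Lemma 4.2:* A monomial contains at most one type indeterminate, to the first power. The equations for types follow from the definitions of $h$ and $a$.

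By induction on $\tau$, the η-long form of an index of ground type $\tau$ weighs $w_{\mathsf{db}}+(w_\lambda+w_{\mathsf{db}})h(\tau)$. Consider an applied symbol or index whose type is a functional variable $\alpha$. Under $(*)$, it acquires $n+1$ leading λs and $n+1$ η-expanded index arguments, all with coefficient 1. The added weight is $(w_\lambda+w_{\mathsf{db}})h(\alpha\theta)$.

For an open-ended variable with $y\theta=\lambda\bar x\,\bar z.\,u$, the instance of $y\,\bar t$ is $\lambda\bar z.\,u$ with light heads substituted for $\bar x$. Its weight is $(n+1)w_\lambda+W^e(u)$.

*Lemma 4.4:* Applying $\rho$ preserves tameness. Second-order variables stay second-order, light arguments stay light, and all new arguments are indices.

Given a ground instance, choose $(\rho,F)$ and $\sigma$ by Lemma 5.2, and then proceed as before. If a variable with a steady result type has body $x_i$, $\top$, or $\bot$, the corresponding form for $\mu$ is well typed by the injectivity of $\sigma$.

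Suppose $y'$ is open-ended and $\mathbf w_{y'}$ has value zero. Its body weighs 1 and so has no arguments. Since every $x_i$ occurs, either $y':\alpha$, or there is exactly one $x_i$ and it is the body. In the second case, $w_{\mathsf{db}}=1$, and injectivity gives $y':r(\alpha)\to\alpha$. Thus the resulting $Z$ is allowed.

*Lemma 4.6:* Rule 1 is justified by the observation following Definition 5.5. The views describe the actual heads and first children of the instances, so rules 2 and 3 remain valid when a view is used.

It remains to consider two preterms whose common type is a functional variable. Their instances have the same leading λs. If their heads are not variables, then below these λs the original heads and children are shifted equally, and identical arguments are appended. This preserves the comparisons made by rules 2 and 3. The argument for rule 4 applies unchanged below the common λs.

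*Lemma 4.7:* We descend as before. If $D'\ne0$, first choose natural values that make some $L_M$ negative. What remains is a polynomial of degree at most 1 in each indeterminate with a negative coefficient, and we complete $A$ as before. If $D'=0$, let $A$ be zero everywhere.

We realize the values of the type indeterminates as follows. Given $h\in\mathbb N$ and $a\in\mathbf O$, take the type $\iota\to\cdots\to\iota\to\kappa$ with $h$ arrows, where $\iota$ and $\kappa$ are new nullary constructors of weights 1 and $1+a$. Use such a type, each time with its own $\kappa$, for each steady variable (with $h=0$), each auxiliary variable, and the type $\tau_1$ of each long variable. Use $\iota$ for $\tau_2,\dots,\tau_n$. By acyclicity, $(*)$ then defines a substitution that respects the frame.

Place the new constructors at the bottom of the precedence. As the one exception, if $s'$ is a steady or auxiliary type variable, place its $\kappa$ at the top. This settles Case 2 for types, since under the zero assignment these variables are mapped to their nullary constructors.

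Define $\theta$ on term variables as before, adding vacuous binders $\bar z$ for open-ended ones. There is one exception. If an open-ended $y\in Y$ has $\mathbf w_y\in Z$, then $y$ has an argument, so $y:r(\alpha)\to\alpha$ and $w_{\mathsf{db}}=1$. We take $y\theta=\lambda x\,\bar z.\,x$, so that $A_\theta$ still vanishes on $Z$.

In Case 2 for preterms, heads are understood after applying the views. The only new possibility is that both preterms have the same functional variable $\alpha$ as their type and exactly one has a variable head. Let $c\in\{1,2\}$ be the constant coefficient of $N_\alpha$. The constant coefficients of the two weights are then $1+w_\lambda c$ and at least $1+(w_\lambda+w_{\mathsf{db}})c$, contradicting $D'=0$.

When we retrace the descent, nonvariable heads are handled as for Lemma 4.6 above. At a variable, the two instances consist of the same orange context around the instances of the chosen children. ∎

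We can now state the main result.

**Theorem 5.7.** *Let $t,s$ be tame terms, possibly polymorphic and of different types.*

1. *We have $t\succ_*s$ if and only if $t\rho\mu\rhd^0s\rho\mu$ in every polymorphic scenario.*
2. *We have $t\succsim_*s$ if and only if, in every polymorphic scenario, $t\rho\mu\rhd^0s\rho\mu$ or $t\rho\mu=s\rho\mu$.*

*In particular, both relations are decidable on tame terms.*

*Proof.* The equivalences follow from Lemma 5.6, as in Theorem 4.8. The scenarios form a finite computable list, and the conditions on $D$ are decidable. Each recursive comparison either concerns smaller objects or involves an auxiliary variable, at which the recursion stops. ∎

**Theorem 5.8.** *There are decidable relations $\succ$ and $\succsim$ on all terms that have properties 1–4 of Theorem 3.5 and coincide with $\succ_*$ and $\succsim_*$ on tame terms.*

*Proof.* We map each term $t$ to a tame term $t^\sharp$, using a separate supply of variables.

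First, replace each outermost subterm $y\,\bar t$ whose arguments violate (T1) by $y_v\,\bar m$. Here $\bar m$ lists its leaking indices in increasing order, $v$ is the term obtained by abstracting them, and $y_v$ is a variable determined by $v$. Second, rename each variable occurrence $y$ that has $d>0$ occurrences of $y$ above it to $y^{(d)}$.

The result is tame, and $t^\sharp=t$ if $t$ is tame. One substitution $\pi$, independent of $t$, undoes both steps, so $t^\sharp\pi=t$.

Define $t\succ s$ by $t^\sharp\succ_*s^\sharp$, and $t\succsim s$ by $t^\sharp\succsim_*s^\sharp$. These relations are decidable by Theorem 5.7, and they inherit properties 1 and 3. Composing grounding substitutions with $\pi$ shows that they are contained in $\succ_*$ and $\succsim_*$. This gives properties 2 and 4. ∎

**Remark 5.9.** Suppose all weights and coefficients are finite. Then $A$ can be chosen finite, and all counterexamples can be built in one extension. Add nullary type constructors $\mathsf{lo},\mathsf{hi}$, a unary one $\mathsf{pad}$, and symbols $\mathsf{lo},\mathsf{hi}:\Pi\alpha.\,\alpha$ and $\mathsf{pad}:\Pi\alpha.\,o\Rightarrow\alpha$. Give them weights and coefficients 1. Place each $\mathsf{lo}$ as low as allowed and each $\mathsf{hi}$ at the top.

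A weight $1+n$ is simulated by $n$ extra arguments $\top$, or by the type $\mathsf{pad}^n(\mathsf{lo})$. A coefficient $n$ is simulated by $n$ copies of the argument, and a head with a parameter by $\mathsf{pad}$. Places in the precedence matter only in Case 2, where $A=0$ and $\mathsf{lo}$ and $\mathsf{hi}$ suffice. For tame terms over the original signature, Theorem 5.7 is therefore also exact for the ground instances over this fixed extension.

## 6. Examples

In this section, all weights and coefficients are 1.

**Example 6.1.** Consider $y\,x+y\,x$ and $y\,(\mathsf{suc}\,x)$ over a type of natural numbers. The polynomials of [1] give the difference $2+\mathbf w_y+\mathbf k_{y,1}\mathbf w_x-\mathbf k_{y,1}$, which can be negative. Omitting primes, our difference is:

- $1+\mathbf w_x$ if $y$ is the projection;
- $2+\mathbf w_y$ if $y$ drops its argument;
- $2+\mathbf w_y+\mathbf k_{y,1}\mathbf w_x$ otherwise.

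Rule 1 applies for every $Z$, so $y\,x+y\,x\succ_*y\,(\mathsf{suc}\,x)$.

**Example 6.2.** With $\mathsf b>\mathsf a$, we have

$$\mathsf g\,(y\,\mathsf a)\,(y\,(\mathsf f\,\mathsf a))\ \succsim_*\ \mathsf g\,(y\,\mathsf b)\,(y\,\mathsf a).$$

If $y$ uses its argument, the left-hand side is heavier. Otherwise, the two sides are identical. The order of [1] forgets why the weights might tie and fails on the obligation $y\,\mathsf a\succsim y\,\mathsf b$.

**Example 6.3.** Let $y,z:\alpha\to\beta$. The tame comparison $\lambda\,\lambda\,y\,1\succsim_*\lambda\,\lambda\,y\,0$ holds, since replacing an index by a greater one never decreases a term. It is missed in [1] because the arguments are not steady.

The order of Theorem 5.8 also gives

$$\lambda\,z\,0\ \succ\ z\,(\mathsf{diff}(\lambda\,z\,0,\ \lambda\,y\,0)),$$

as needed for the extensionality axiom. The argument on the right is light, so the map $\sharp$ only renames the inner $z$. In every instance, the left-hand side is heavier by $w_\lambda$.

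**Example 6.4.** Some comparisons made by the λKBO of [1] must be rejected. Its normalization of subscripts identifies $\lambda\,\lambda\,1$ with $\lambda\,\lambda\,0$, so it derives

$$\neg\,(y\,(\lambda\,\lambda\,1))\succ y\,(\lambda\,\lambda\,0).$$

Under $y\mapsto\lambda F.\,F\,\top\,(\neg\neg\top)$, the two sides become $\neg\top$ and $\neg\neg\top$.

It also derives $\neg\,(\mathsf p\,x)\succ\mathsf p\,\mathsf c$ for a variable $x:\alpha$ and a symbol $\mathsf c:\alpha$, because it charges both the same weight for η-expansion. Under $\alpha\mapsto(o\to o\to o)$ and $x\mapsto\lambda\,\lambda\,\top$, the weights are 5 and 6. These examples contradict Theorems 4.10 and 5.10 of [1], respectively.

## 7. Complexity and Undecidability

### 7.1. λKBO

Fix a finite signature containing $\mathsf f:o\to o$ and $\mathsf g:o\to o\to o$, both with all coefficients equal to 1. Let $z_1,\dots,z_n:o\to o$ be variables, and write $k_j$ for $A_\theta(\mathbf k_{z_j,1})$. Every tuple $\bar k\in\mathbb N^n$ is realized by instances built from $\mathsf g$ and $\top$.

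**Lemma 7.1.** *Let $P(\bar k)$ be a nonempty sum of monomials with coefficients $\pm1$. There are terms $t_P,s_P$, of size linear in this representation, such that*

$$W^0(t_P\theta)-W^0(s_P\theta)=w(\mathsf f)\,P(\bar k)$$

*for all grounding $\theta$. The number of occurrences of $z_j$ on a branch is at most the largest exponent of $k_j$.*

*Proof.* An instance of $z_j$ acts on weights as an affine function with slope $k_j$. Hence the weights of the instances of

$$z_{j_1}(\cdots(z_{j_r}\,(\mathsf f\,\top)))\qquad\text{and}\qquad z_{j_1}(\cdots(z_{j_r}\,\top))$$

differ by $w(\mathsf f)\,k_{j_1}\cdots k_{j_r}$. For a positive monomial, put the first term on the left and the second on the right. For a negative monomial, exchange them. Join the terms on each side using $\mathsf g$. ∎

**Theorem 7.2.** *For this signature, deciding $\succ_*$ or $\succsim_*$ on monomorphic tame terms is coNP-complete. It takes polynomial time if the number and the arities of the variables are bounded.*

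*Proof.* A scenario has polynomial size. Each weight polynomial has linearly many monomials. Its coefficients are sums of products of finitely many fixed ordinals and have polynomial size. Thus $\rhd^0$ can be checked in polynomial time. The number of scenarios is bounded in terms of the number and arities of the variables. Both upper bounds now follow from Theorem 4.8.

For hardness, take a 3-CNF formula with distinct variables in each clause. For each clause, multiply the factors $1-k_j$ for its positive literals and $k_j$ for its negative literals. Let $V$ be the sum of these products, which on $\{0,1\}^n$ counts the false clauses. Put $P=2V-1$.

Let $l$ join $z_1\top,\dots,z_n\top$ using $\mathsf g$, and let $l'$ join $n$ copies of $\top$ in the same way. The terms

$$t=\mathsf g\,t_P\,(\mathsf g\,s_P\,l),\qquad s=\mathsf g\,s_P\,(\mathsf g\,t_P\,l')$$

are tame. The term $t\theta$ is heavier than $s\theta$ unless every $(z_j\top)\theta$ weighs 1. In that case, the weights tie and $\bar k\in\{0,1\}^n$. Since $P(\bar k)\ne0$, its sign decides the comparison at the first argument. All such tuples arise from the instances $\lambda x.\,\top$ and $\lambda x.\,x$. Therefore each of $t\succ_*s$ and $t\succsim_*s$ is equivalent to unsatisfiability. ∎

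**Theorem 7.3.** *For this signature, $\succ_*$ and $\succsim_*$ are undecidable on each of the following classes of monomorphic, parameter-free inputs:*

1. *terms whose variables have type $o\to o$ and occur at most twice on each branch, which satisfy (T1);*
2. *pairs $\mathsf f\,(y\,T)$ and $y\,S$ with $T,S$ ground, which satisfy (T2).*

*Proof.* Solvability of integer polynomial equations in $\mathbb N$ is undecidable [11]. By naming subexpressions, we may consider systems of equations of the forms $k_i=1$, $k_i=k_j$, $k_i+k_j=k_l$, and $k_ik_j=k_l$, where $i\ne j$. Let $Q$ be the sum of the squared differences of their sides, and put $P=3Q-2$. Each variable has degree at most 2 in $P$.

At a solution, $P=-2$. If there is no solution in $\mathbb N$, there is none in $\mathbf O$, because the ring homomorphism $\sum_iz_i\omega^{\gamma_i}\mapsto\sum_iz_i$ maps $\mathbf O$ to $\mathbb N$. In that case, $P\ge1$ on $\mathbf O^n$. Lemma 7.1 now proves part 1.

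For part 2, let $T=\lambda\bar z.\,t_P$ and $S=\lambda\bar z.\,s_P$. Given a solution, let $y$ apply its argument to terms realizing that solution. The weight difference is then $w(\mathsf f)(1-2)<0$.

Suppose there is no solution, and let $y\theta=\lambda F.\,u$. Consider an orange subterm $v$ of $u$ and an assignment $\xi$ of positive weights to its leaking bound variables of type $o$. Let $[v]^T_\xi$ be the weight of the normal form of $v[T/F]$ under $\xi$, and define $[v]^S_\xi$ likewise. We show $[v]^T_\xi\ge[v]^S_\xi$ for all $\xi$ by induction on $v$.

If the head of $v$ is not $F$, this follows from the monotonicity of the weight equations. Otherwise, $v=F\,(\lambda x.\,v_1)\cdots(\lambda x.\,v_n)$. Put

$$\varphi_j^T(m)=[v_j]^T_{\xi[x\mapsto m]},\qquad\varphi_j^S(m)=[v_j]^S_{\xi[x\mapsto m]}.$$

These functions are affine with coefficients in $\mathbf O$, and $\varphi_j^T\ge\varphi_j^S$ pointwise by the induction hypothesis. Let $\hat t(\bar\varphi)$ and $\hat s(\bar\varphi)$ be the weights of $t_P$ and $s_P$ when $z_j$ acts as $\varphi_j$. The calculation in Lemma 7.1 and monotonicity give

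$$[v]^T_\xi=\hat t(\bar\varphi^T)\ \ge\ \hat s(\bar\varphi^T)\ \ge\ \hat s(\bar\varphi^S)=[v]^S_\xi.$$

Taking $v=u$ shows that $\mathsf f\,(y\,T)$ is heavier than $y\,S$ in every instance. ∎

### 7.2. λLPO

The ground λLPO is a first-order LPO with a total precedence on encoded terms [1, Lemma 3.20]. We denote it by $\succ_{\mathsf{lpo}}$. The following argument does not depend on how that precedence orders parameters.

**Theorem 7.4.** *Suppose the signature contains constants $\mathsf a,\mathsf b$, a binary symbol $\mathsf g$, and a ternary symbol $\mathsf h$ over one base type, with $\mathsf h>\mathsf g$ and $\mathsf h>\mathsf b>\mathsf a$. For monomorphic tame $t,s$, it is undecidable whether $t\theta\succ_{\mathsf{lpo}}s\theta$ for all grounding $\theta$, with or without extensions.*

*Proof.* Unification of second-order terms over $\mathsf a,\mathsf b,\mathsf g$ is undecidable [5]. Replace the arguments of variables by fresh first-order variables, add defining equations, and combine all equations using $\mathsf g$. This gives a single equation between tame terms $u,v$ that is solvable exactly when the original problem is.

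Additional symbols do not affect solvability. In the bodies of a ground unifier, we can replace by $\mathsf a$ every outermost subterm headed by a symbol other than $\mathsf a,\mathsf b,\mathsf g$. This operation commutes with substitution for the bound variables.

In the spirit of Comon and Treinen [4], we encode the problem in one inequality. Let

$$t=\mathsf g\,(\mathsf h\,v\,u\,\mathsf a)\,(\mathsf h\,u\,u\,\mathsf a),\qquad s=\mathsf h\,u\,v\,\mathsf b.$$

If $v\theta\succ_{\mathsf{lpo}}u\theta$, the first argument of $t\theta$ exceeds $s\theta$. If $u\theta\succ_{\mathsf{lpo}}v\theta$, the second does. If $u\theta=v\theta$, then $s\theta$ exceeds both arguments, and hence exceeds $t\theta$ because $\mathsf h>\mathsf g$. Thus $t$ is greater in all instances exactly when $u$ and $v$ are not unifiable. ∎

## 8. Conclusion

After a repair to the comparison of parameters, the greatest nonground λKBO that is sound in all signature extensions is decidable on tame terms. In general, neither tameness condition can be dropped, and the result does not carry over to λLPO.

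Outside the tame class, the order of Theorem 5.8 is only an approximation, and we do not claim that it contains every correct comparison made in [1]. It can be supplemented by any other test that is sound for the maximal order. We have not implemented the rules. A practical algorithm should split scenarios lazily, only when a comparison depends on them.
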